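# Depth Cannot Replace Width for Exact Multi-Neuron Certification on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous piecewise linear function on a cube in $\mathbb R^d$ is computed by a ReLU network of width $d+3$, and it has been proposed that relaxing a few neurons per layer jointly suffices to bound such functions exactly. We study this proposal when one network must serve all convex input polytopes. The relaxation is $\mathbb M_k$, which takes in each layer the convex hull of all inputs and one group of $k$ outputs. We prove that no $k$ suffices, even in fixed dimension. For every $k$ there is a one-hidden-layer network on $\mathbb R^{13}$, of width polynomial in $k$, such that $\mathbb M_k$ is inexact on some polytope in the cube for every equivalent ReLU network, of any depth and width. Over all polytopes in $\mathbb R^{13}$ the error is unbounded. Yet the original network is bounded exactly on every polytope when its layer is relaxed as a whole. Hence the width needed for exact layer-wise certification on polytopes is not bounded by any function of the input dimension. Our hard polytopes are thin and are not boxes. On the cube, the obstruction concerns exactness on both sides: width $d+2$ and $k=1$ suffice to make one bound exact and the other arbitrarily accurate.

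## 1 Introduction

A certifier bounds the output of a neural network over a set of inputs, for example to rule out adversarial perturbations. Exact bounds are NP-hard to compute (Katz et al., 2017), so most certifiers replace each ReLU layer by a convex over-approximation. A network must then both compute the intended function and stay tight under the relaxation. The second requirement can exclude functions that the first allows.

**Expressivity under a neuron budget.** Baader et al. (2024) showed that no ReLU network for $\max(x_1,x_2)$ is bounded exactly on all boxes by a single-neuron relaxation. Mao et al. (2024) proposed that multi-neuron relaxations remove such limits at little cost. They start from the theorem of Hanin (2019) that width $d+3$ suffices for every continuous piecewise linear (CPWL) function on a cube. They conclude that $\mathbb M_3$, which relaxes three neurons per layer jointly, gives exact bounds.

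Their argument would cover all input polytopes at once. However, it uses the claim that the ReLU function $\rho$ preserves convexity of sets, and the map $x\mapsto(\rho(x),\rho(-x))$ bends the interval $[-1,1]$. The revised paper (Mao et al., 2026) proves that multi-neuron relaxations are inexact on some networks. This leaves open that the same function always has a better network within a small budget.

If the network may depend on the input polytope, such a network is easy to find. When $\Phi$ has range $[a,b]$ on the polytope, the clipped network $b-\rho(b-a-\rho(\Phi-a))$ agrees with $\Phi$ there and is bounded exactly. So Theorem 1 of Mao et al. (2024) holds as literally stated. But a deployed network is fixed before its input sets are known, so the question that matters is the following.

*Is there a budget $k$, possibly depending on $d$, such that every CPWL function on $[-1,1]^d$ has one ReLU network that $\mathbb M_k$ bounds exactly on every convex polytope in the cube?*

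**This work: no budget suffices, even in dimension 13.** The answer is no (Theorem 1). The counterexamples have one hidden layer, so they are exactly certifiable at their own width $K$. Every equivalent network needs at least $K^{\Omega(1)}$ jointly relaxed neurons in some layer, however deep it is. Without certification, width 15 would be enough for all of them.

The proof exhibits two polytopes that $\mathbb M_k$ confuses. Their coordinates fall into blocks of very different magnitudes. A fixed ReLU network cannot measure the ratios between these magnitudes once they are extreme enough. We show that any small set of neurons has the same averages over suitable distributions on the two polytopes, up to a change of these ratios. The ratios can be chosen afresh in each layer, so additional layers do not help.

## 2 Related Work

**Neural Network Certification.** Salman et al. (2019) identified the barrier faced by relaxations that treat each neuron separately. Singh et al. (2019) and Müller et al. (2022) relax groups of neurons, and Tjandraatmadja et al. (2020) relax one neuron together with all of its inputs. The relaxation $\mathbb M_k$ of Mao et al. (2024) combines these two ideas.

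**Convex Relaxation Theories.** Interval analysis permits universal approximation (Baader et al., 2020), but not exact bounds (Mirman et al., 2022). Baader et al. (2024) extend the impossibility to all single-neuron relaxations. We borrow from the latter two papers the strategy of examining an arbitrary network near a kink of the target function. Mao et al. (2026) prove incompleteness of multi-neuron relaxations on particular networks, and address it by adding neurons or partitioning the input. We use their observation that later layers cannot remove a spurious point introduced by a convex hull. Our lower bound differs from theirs in applying to every network that computes the function.

**Width and Depth.** Lu et al. (2017) asked whether narrow networks can efficiently replace wide ones. Width $d+1$ suffices for approximation on a cube (Hanin & Sellke, 2017), and width $d+2$ for exact representation (DeVore et al., 2021, refining Hanin, 2019). Vardi et al. (2022) give approximate simulations with polynomial overhead; see also Stier (2026). Theorem 1 shows that this exchange fails, at any overhead, if it must preserve exact certifiability on polytopes.

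## 3 Background

**ReLU Networks.** A network $\Phi$ with $L$ hidden layers starts from $v^0=x$ and computes pre-activations $y^\ell=W_\ell(v^{\ell-1})$, where $W_\ell$ is affine. Its neurons output $v_i^\ell=\rho(y_i^\ell)=\max(y_i^\ell,0)$. The scalar output is $W_{L+1}(v^L)$. To cover skip connections, our lower bounds also allow arbitrarily many *copy neurons*, with $v_i^\ell=y_i^\ell$. All polytopes are convex, bounded and nonempty. We write $\|\cdot\|$ for the Euclidean norm.

**Multi-Neuron Relaxations.** Given an input polytope $X$, the relaxation $\mathbb M_k$ sets $P_0=X$ and proceeds by layers. Let $Y_\ell=W_\ell(P_{\ell-1})$, and choose a *group* $I$ of at most $k$ ReLU neurons in layer $\ell$. Then $P_\ell$ consists of all $v$ for which some $y\in Y_\ell$ satisfies

$$
(y,v_I)\in\operatorname{conv}\{(\tilde y,\rho(\tilde y_I)):\tilde y\in Y_\ell\}, \tag{1}
$$

$$
(y_i,v_i)\in\operatorname{conv}\{(\tilde y_i,\rho(\tilde y_i)):\tilde y\in Y_\ell\}\quad\text{for ReLU neurons } i\notin I, \tag{2}
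$$

and $v_i=y_i$ for copy neurons. Constraint (2) is the Triangle relaxation. The groups may depend on $\Phi$ and $X$ in any way.

The bounds $\operatorname{lb}(\Phi,X)$ and $\operatorname{ub}(\Phi,X)$ are the minimum and maximum of $W_{L+1}$ on $P_L$. Every point of $P_\ell$ extends to a solution of all earlier constraints, so these are also the values of the linear program over all layers. The bounds are *exact* if they equal $\min_X\Phi$ and $\max_X\Phi$.

A ReLU neuron is *unstable* if its pre-activation takes both signs on $Y_\ell$. If the group contains all unstable neurons, $P_\ell$ is the convex hull of the image of $P_{\ell-1}$. This is the *optimal layer-wise relaxation*. On networks of width at most $k$, it coincides with the output-only relaxation $\mathbb M_k^o$ of Mao et al. (2024).

**Numerical Illustration.** The function $\rho(x_1)-\rho(x_2)$ vanishes on $X=\{(t,t):|t|\le1\}$. If both neurons lie in one layer, $\mathbb M_2$ certifies this. Suppose instead that the first layer outputs $(\rho(x_1),x_2)$. Then $P_1$ contains $(1,1)$ and $(0,-1)$, hence also $(\tfrac12,0)$, from which the second layer produces the output $\tfrac12$. Our lower bounds use such averages over opposite perturbations in every layer.

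## 4 Limited Expressivity of ReLU Networks under Every Neuron Budget

We state the main result and derive it from Theorems 4 and 6, which are proved in §5 and §6.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $k\ge1$, there is a one-hidden-layer ReLU network $f:\mathbb R^{13}\to\mathbb R$ of width $K\le(2k)^C$ with the following properties.*

1. *With the whole layer as its group, $\mathbb M_K$ bounds this network exactly on every polytope.*
2. *For every ReLU network $\Phi$ equal to $f$ on $[-1,1]^{13}$, there is a polytope in $[-1,1]^{13}$ on which $\mathbb M_k$ is inexact for every choice of groups.*
3. *For every ReLU network $\Phi$ equal to $f$ on $\mathbb R^{13}$ and every $M>0$, there is a polytope in $\mathbb R^{13}$ on which $\mathbb M_k$ has error at least $M$ for every choice of groups.*

In particular, suppose that a network computes $f$ on the cube and that the optimal layer-wise relaxation is exact for it on all polytopes in the cube. Then its width exceeds $k\ge K^{1/C}/2$. Unused inputs and an affine change of variables carry the result to $[0,1]^d$ for all $d\ge13$.

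**The construction.** Identify $\mathbb R^4$ with the quaternions, and let $J_1,J_2,J_3$ be left multiplication by the three imaginary units. For every $u$, the vectors $u,J_1u,J_2u,J_3u$ are pairwise orthogonal and have equal norms. Each $J_\theta=\cos\theta\,J_1+\sin\theta\,J_2$ satisfies $J_\theta^\top=-J_\theta$ and $J_\theta^2=-\mathrm{Id}$. With $C_0$ the constant of Theorem 6, put

$$
\delta=(4k)^{-C_0},\qquad T_1=\mathrm{Id}+\delta J_1,\qquad T_2=\mathrm{Id}+\delta J_2 .
$$

Let $e_1,\dots,e_4$ be the standard basis, let $N=\lceil13/\delta\rceil$, and let

$$
\mathcal N=\{Ne_a-je_b:\ a\ne b,\ j\in\mathbb Z,\ |j|\le N\}.
$$

Write an input as $x=(x_0,x_1,x_2,z)\in(\mathbb R^4)^3\times\mathbb R$, and let $e_z$ be the unit vector of the last coordinate. Define

$$
\Delta(x_0,x_1,x_2)=\sum_{m\in\mathcal N}\Big(|m\cdot x_0|+|m\cdot x_1|+|m\cdot x_2|-|m\cdot(x_0+x_1+x_2)|\Big),
$$

$$
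f(x)=z+\Delta(x_0,x_1,x_2)-\eta\,|e_1\cdot x_2|,
$$

where $\eta>0$ is supplied by Lemma 2. The term $\Delta$ measures how far the three blocks are from pointing in one direction.

For $\varepsilon>0$, consider the subspaces

$$
V_\varepsilon=\{(u,\ \varepsilon u,\ \varepsilon^2u,\ \varepsilon^3e_1\cdot u):u\in\mathbb R^4\},
$$

$$
V'_\varepsilon=\{(T_1v_1+T_2v_2,\ \varepsilon v_1,\ \varepsilon^2v_2,\ \varepsilon^3e_1\cdot v_2):v_1,v_2\in\mathbb R^4\}.
$$

For $0<\tau\le r$, the two input polytopes are

$$
X=V_\varepsilon\cap[-r,r]^{13},\qquad X'=(\tau e_z+V'_\varepsilon)\cap[-r,r]^{13}. \tag{3}
$$

*Proof of Theorem 1.* The term $z$ and each absolute value need two ReLU neurons. So $K=8|\mathcal N|+4$ neurons suffice, and $|\mathcal N|\le12(2N+1)$ is polynomial in $k$. Under $\mathbb M_K$, the set $P_1$ is the convex hull of the true hidden vectors. The output is affine, so part 1 follows.

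Now let $\Phi$ have $L$ hidden layers. Take $r=\varepsilon^p$ and $\tau=\varepsilon^{p+6L+6}$, where $p\in\{1,-6L-7\}$ and $\varepsilon$ is small. By Lemma 2 below, $\max_Xf=0$ and $\min_{X'}f=\tau$. By Theorem 4, if some choice of groups gives $\operatorname{ub}(\Phi,X)<\tau$, then every choice gives $\operatorname{lb}(\Phi,X')\le\tau/2$. Hence on one of the two polytopes every choice has error at least $\tau/2$.

For $p=1$, both polytopes lie in the cube, which proves part 2. For $p=-6L-7$, we have $\tau=1/\varepsilon$, which proves part 3. □

**Lemma 2 (True Bounds).** *There is $\eta\in(0,1]$ such that $\max_Xf=0$ and $\min_{X'}f=\tau$ whenever $0<\varepsilon\le\eta$ and $0<\tau\le r$.*

*Proof.* For real numbers $y_0,y_1,y_2$,

$$
\sum_i|y_i|-\Big|\sum_iy_i\Big|=2\min\Big(\sum_i\rho(y_i),\ \sum_i\rho(-y_i)\Big). \tag{4}
$$

Let $(v_1,v_2)\ne0$ and $v_0=T_1v_1+T_2v_2$. We first show that $\Delta(v_0,v_1,v_2)>0$.

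Suppose not, and put $s=v_0+v_1+v_2$. By (4), for each $m\in\pm\mathcal N$, the inequality $m\cdot s\ge0$ implies $m\cdot v_i\ge0$ for all $i$. Since $\mathcal N$ contains every $Ne_a$, we have $s\ne0$. Let $s_b$ be a coordinate of largest absolute value. Negating all vectors if necessary, assume $s_b>0$, and put $c=s/s_b$.

For each $a\ne b$, there is an integer $j\in[-N,N-1]$ with $js_b\le Ns_a\le(j+1)s_b$. Each $v_i$ satisfies the same inequalities and has a nonnegative $b$-th coordinate. Therefore

$$
v_i=t_i(c+g_i),\qquad t_i=(v_i)_b\ge0,\qquad\|g_i\|\le2/N,\qquad\|c+g_i\|\le2.
$$

Here $t_1+t_2>0$. Since $\|T_i\|\le\sqrt2$, also $t_0\le\|v_0\|\le2\sqrt2\,(t_1+t_2)$.

Take the inner product of $v_0=T_1v_1+T_2v_2$ with $w=(J_1+J_2)c$. We have $w\cdot c=0$, $w\cdot J_ic=\|c\|^2$ for $i=1,2$, and $\|w\|=\sqrt2\|c\|$. Thus

$$
\delta(t_1+t_2)\|c\|^2=w\cdot(t_0g_0-t_1T_1g_1-t_2T_2g_2)\le\frac{12}{N}(t_1+t_2)\|c\|.
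$$

This contradicts $\|c\|\ge1$ and $N\ge13/\delta$.

By compactness and homogeneity, there is now $\eta\in(0,1]$ with $\Delta(v_0,v_1,v_2)\ge2\eta\|v_2\|$ for all $v_1,v_2$. By (4), $\Delta(v_0,\varepsilon v_1,\varepsilon^2v_2)\ge\varepsilon^2\Delta(v_0,v_1,v_2)$. So on $X'$,

$$
f\ge\tau+\varepsilon^2(2\eta-\eta-\varepsilon)\|v_2\|\ge\tau,
$$

with equality at $\tau e_z$. On $X$ we have $\Delta=0$, so $f=\varepsilon^3e_1\cdot u-\eta\varepsilon^2|e_1\cdot u|\le0$, with equality at $0$. □

The error in part 2 of Theorem 1 must depend on the network, and the theorem must involve both bounds. To see this, we repeat the narrow construction of Hanin (2019) and DeVore et al. (2021) several times and average the results. Recall that every CPWL function is a difference of two maxima of finitely many affine functions.

**Proposition 3.** *Let $f=g-h$ on $[-1,1]^d$, where $g=\max_ig_i$ and $h=\max_jh_j$ for finitely many affine $g_i,h_j$. For every integer $R\ge1$, there is a network $\Phi$ equal to $f$ on the cube, of width $d+2$ and with at most one unstable neuron per layer, for which $\mathbb M_1$ gives*

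$$
\operatorname{lb}(\Phi,X)=\min_Xf,\qquad\operatorname{ub}(\Phi,X)\le\max_Xf+\frac{\max_Xg-\min_Xg}{R}
$$

*on every polytope $X$ in the cube.*

*Proof.* The network stores $x$, a sum $s$ that is initially $0$, and a running maximum $t$. In one round it computes $t=g(x)$, adds $t$ to $s$, computes $t=h(x)$, and subtracts $t$ from $s$. After $R$ rounds it outputs $s/R$.

Each maximum starts from its first affine piece. Every further piece $a$ takes one layer, which performs $t\leftarrow a(x)+\rho(t-a(x))$. This neuron is the group. The other $d+1$ neurons carry $x$ and $s$. We choose their biases, layer by layer, large enough that they are active on the relaxed set of the whole cube, and hence on that of $X$. Thus $P_\ell$ is the convex hull of the image of $P_{\ell-1}$, and a convex constraint that holds on this image also holds on $P_\ell$. In particular, $x\in X$ throughout.

Write $m=\min_Xf$, $M=\max_Xf$ and $G=\max_Xg$. We claim that after round $n\ge1$ every relaxed state satisfies

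$$
s\ge nm,\qquad s+h(x)\le(n-1)M+G. \tag{5}
$$

During the first half of round $n$, we have $s+g_i(x)\le(n-1)M+G$ for all $i$. For $n=1$ this holds because $s=0$. For $n>1$ it follows from (5) for $n-1$ and $g_i\le h+M$. The running maximum therefore ends with $t\ge g(x)$ and $s+t\le(n-1)M+G$. After the addition,

$$
(n-1)m+g(x)\le s\le(n-1)M+G.
$$

During the second half, this gives $s-h_j(x)\ge nm$ for all $j$. So the running maximum ends with $t\ge h(x)$ and $s-t\ge nm$. The subtraction yields (5).

Finally, (5) for $n=R$ and $-h\le M-g$ give $Rm\le s\le RM+G-g(x)$. □

## 5 Two Polytopes That Multi-Neuron Relaxations Confuse

The next theorem holds for arbitrary networks, whatever function they compute.

**Theorem 4 (Confusion at Every Depth).** *Let $\Phi$ be a ReLU network on $\mathbb R^{13}$ with $L$ hidden layers. Let $p\in\{1,-6L-7\}$, and define $X,X'$ by (3) with $r=\varepsilon^p$ and $\tau=\varepsilon^{p+6L+6}$. For all sufficiently small $\varepsilon>0$ and all choices of groups for $X$ and for $X'$, the relaxation $\mathbb M_k$ satisfies*

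$$
\operatorname{ub}(\Phi,X)\ge\tau\qquad\text{or}\qquad\operatorname{lb}(\Phi,X')\le\tau/2.
$$

*Proof.* There are finitely many choices of groups, so we may fix one for $X$ and one for $X'$ and let $\varepsilon\to0$. Denote the relaxed sets by $P_\ell$ and $P'_\ell$.

We prove the following by induction on $\ell\le L$, writing $q=p+6\ell$. There are a matrix $A$, a finite set of integers $E$ with $0\in E\subseteq\{0\}\cup\{t:t<q\}$, vectors $b_t$, and numbers $\mu_t>0$ with $\mu_0=1$. None of them depends on $\varepsilon$, and for small $\varepsilon$,

$$
\begin{aligned}
\sum_{t\in E}\varepsilon^tb_t+Ax&\in P_\ell&&\text{for all }x\in X\text{ with }\|x\|_\infty\le\varepsilon^q,\\
\sum_{t\in E}\mu_t\varepsilon^tb_t+Ax&\in P'_\ell&&\text{for all }x\in X'\text{ with }\|x\|_\infty\le\varepsilon^q.
\end{aligned}\tag{6}
$$

For $\ell=0$, take $A=\mathrm{Id}$, $E=\{0\}$ and $b_0=0$.

Assume (6) for some $\ell<L$. On the two families of points, neuron $i$ of the next layer has pre-activations

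$$
y_i(x)=\sum_t\varepsilon^t\beta_{it}+a_i\cdot x,\qquad y'_i(x)=\sum_t\mu_t\varepsilon^t\beta_{it}+a_i\cdot x,
$$

where the bias is included in $\beta_{i0}$.

Call a ReLU neuron *decided* if $a_i=0$ or if $\beta_{it}\ne0$ for some $t<q$. For small $\varepsilon$, the nonzero $\beta_{it}$ with least $t$ then fixes the sign of both $y_i$ and $y'_i$ throughout (6). If there is no such coefficient, both vanish. A decided neuron therefore acts as the same linear map on both families. The same holds for copy neurons, which we also call decided.

Call the remaining neurons *critical*. For them, $a_i\ne0$, and both pre-activations equal $\beta_{i0}+a_i\cdot x$. If $p=1$, then $0<q$ and so $\beta_{i0}=0$. If $p=-6L-7$, then $q+6<0$. In both cases $\beta_{i0}=o(\varepsilon^{q+6})$.

Let $G$ be the set of critical neurons that belong to the group for $X$ or to the group for $X'$. Then $|G|\le2k$. Lemma 5 below, applied to $(a_i)_{i\in G}$, gives random vectors $\xi,\xi'$ and numbers $\varphi_{ij},\lambda_j$. Fix $x\in X$ with $\|x\|_\infty\le\varepsilon^{q+6}$, so that $y_i(x)=O(\varepsilon^{q+6})$ for critical $i$. Define a vector $v$ by evaluating the decided neurons exactly at $y(x)$ and setting

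$$
v_i=\frac{y_i(x)}2+\frac12\begin{cases}\sum_{j=0}^3\varphi_{ij}\,\varepsilon^{q+1+j}&\text{if }i\in G,\\[2pt]\varepsilon^{q+5}&\text{if }i\text{ is critical and }i\notin G.\end{cases}\tag{7}
$$

We check that $v\in P_{\ell+1}$. Let $\tilde x=x\pm\varepsilon^{q+1}\xi$, with an independent uniform sign. For small $\varepsilon$, we have $\tilde x\in X$ and $\|\tilde x\|_\infty\le\varepsilon^q$. So $y(\tilde x)\in Y_{\ell+1}$, and $\mathbb E\,y(\tilde x)=y(x)$. Each decided neuron has expected output $v_i$, by linearity. For $i\in G$, we use

$$
\tfrac12\big(\rho(y+h)+\rho(y-h)\big)=\tfrac12(y+|h|)\qquad\text{whenever }|h|\ge|y|. \tag{8}
$$

Here $h=\varepsilon^{q+1}a_i\cdot\xi$, which has $|h|\ge c\varepsilon^{q+4}$ by Lemma 5(a). Lemma 5(b) then gives $\mathbb E\,\rho(y_i(\tilde x))=v_i$. This proves the group constraint (1), and also (2) for decided neurons and neurons in $G$.

For a critical $i\notin G$, apply Lemma 5(a) to $a_i$ alone. It shows that the $i$-th coordinate of $Y_{\ell+1}$ takes values at distance at least $c\varepsilon^{q+4}$ on both sides of $y_i(x)$. By convexity it takes the values $y_i(x)\pm\varepsilon^{q+5}$, and (8) gives (2). Hence $v\in P_{\ell+1}$.

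The same argument with $\xi'$ applies to $X'$. It gives (7) with $y'_i$ in place of $y_i$ and $\lambda_j\varphi_{ij}$ in place of $\varphi_{ij}$. The exponents $q+1,\dots,q+5$ are nonzero and so do not belong to $E$. We add them to $E$, with $\mu_{q+1+j}=\lambda_j$ for $0\le j\le3$ and $\mu_{q+5}=1$. This proves (6) for $\ell+1$.

Finally, let $\ell=L$, so that $\tau=\varepsilon^{q+6}$. Write the outputs on the two families as $y(x)$ and $y'(x)$, with coefficients $\beta_t$ and $a$ as above. The points $0\in X$ and $\tau e_z\in X'$ are allowed in (6).

Suppose that $\beta_t\ne0$ for some $t<q$, and take the least such $t$. If $\beta_t>0$, then $y(0)\ge\tau$. If $\beta_t<0$, then $y'(\tau e_z)<0$.

Otherwise both outputs equal $\beta_0+a\cdot x$, with $\beta_0=o(\tau)$. If $a=0$, then $y'(\tau e_z)\le\tau/2$. If $a\ne0$, Lemma 5(a) gives a point $x=\pm\varepsilon^{q+1}\xi\in X$ with $y(x)\ge c\varepsilon^{q+4}-|\beta_0|\ge\tau$. In every case one of the two stated inequalities holds. □

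The induction used only the following property of the two subspaces.

**Lemma 5 (One Layer).** *Given at most $2k$ nonzero vectors $a_i\in\mathbb R^{13}$, there are constants $c,\lambda_0,\dots,\lambda_3>0$ and $\varphi_{ij}\in\mathbb R$ with the following property. For all small $\varepsilon$, there are finitely supported random vectors $\xi\in V_\varepsilon$ and $\xi'\in V'_\varepsilon$, bounded uniformly in $\varepsilon$, such that for every $i$:*

*(a) $|a_i\cdot\xi|\ge c\varepsilon^3$ and $|a_i\cdot\xi'|\ge c\varepsilon^3$ at every support point;*

*(b) $\mathbb E|a_i\cdot\xi|=\sum_{j=0}^3\varphi_{ij}\varepsilon^j$ and $\mathbb E|a_i\cdot\xi'|=\sum_{j=0}^3\lambda_j\varphi_{ij}\varepsilon^j$.*

*Proof.* Write $a_i=(a_{i0},a_{i1},a_{i2},a_{iz})$ and put $a_{i3}=a_{iz}e_1$. Let $m_i$ be the first nonzero vector among $a_{i0},\dots,a_{i3}$. Apply Theorem 6 to the $m_i$, with $n=2k$, to obtain $\alpha$, $T$ and a random vector $u$. Set $(\lambda_0,\dots,\lambda_3)=(1,1-\alpha,\alpha,\alpha)$ and

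$$
\xi=(u,\ \varepsilon u,\ \varepsilon^2u,\ \varepsilon^3e_1\cdot u),\qquad\xi'=(Tu,\ \lambda_1\varepsilon u,\ \lambda_2\varepsilon^2u,\ \lambda_3\varepsilon^3e_1\cdot u).
$$

The choice $v_1=(1-\alpha)u$, $v_2=\alpha u$ shows that $\xi'\in V'_\varepsilon$.

At each support point, $m_i\cdot u$ and $m_i\cdot Tu$ have the same nonzero sign $\sigma_i(u)$. Both $a_i\cdot\xi$ and $a_i\cdot\xi'$ are polynomials in $\varepsilon$ of degree at most three, and their lowest nonzero coefficients have this sign. This proves (a), and shows that both have sign $\sigma_i(u)$ for small $\varepsilon$.

Put $\varphi_{ij}=\mathbb E[\sigma_i(u)\,a_{ij}\cdot u]$. All terms in (b) are then immediate, except the constant term for $\xi'$. If $a_{i0}=0$, this term is $0=\varphi_{i0}$. Otherwise it is $\mathbb E|m_i\cdot Tu|=\mathbb E|m_i\cdot u|=\varphi_{i0}$. □

## 6 A Small Rotation That a Bounded Group Cannot Detect

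It remains to find a distribution on which a small rotation changes neither the signs nor the mean absolute values of the given neurons. The difficulty is that $\delta$ is fixed in advance, while the hyperplanes of the neurons may be arbitrarily close to each other.

**Theorem 6 (Balancing).** *There is an absolute constant $C_0>0$ with the following property. Let $n\ge1$ and $0<\delta\le(2n)^{-C_0}$, and put $T_j=\mathrm{Id}+\delta J_j$ for $j=1,2$. For any at most $n$ nonzero vectors $m_i\in\mathbb R^4$, there are $\alpha\in(0,1)$ and a finitely supported random vector $u$ such that $T=(1-\alpha)T_1+\alpha T_2$ satisfies, for every $i$,*

$$
(m_i\cdot u)(m_i\cdot Tu)>0\ \text{ at every support point},\qquad\mathbb E|m_i\cdot Tu|=\mathbb E|m_i\cdot u|.
$$

In this section, $A\lesssim B$ means $A\le(2n)^{C'}B$ for an absolute constant $C'$ that does not depend on $C_0$. We choose $C_0$ last.

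*Proof.* The conclusion is unchanged when an $m_i$ is multiplied by a nonzero scalar. By deleting or adding vectors, we may assume that there are exactly $n$ and that no two are parallel.

A coordinate of a uniform unit vector $\nu\in\mathbb R^4$ has density at most $2/\pi$. By a union bound, some unit $\nu$ has $|m_i\cdot\nu|\ge\|m_i\|/(2n)$ for all $i$. Rescale the $m_i$ so that

$$
m_i\cdot\nu=1,\qquad1\le\|m_i\|\le2n,
$$

and put $d_{ii'}=\|m_i-m_{i'}\|\le4n$.

Take $\theta$ from Lemma 7 below, and set $J=J_\theta$ and $\alpha=\sin\theta/(\cos\theta+\sin\theta)$. Then $T=\mathrm{Id}+\delta'J$ with $0<\delta'\le\delta$. Define

$$
\Omega=\{u:|m_i\cdot u|>\delta\,|m_i\cdot Ju|\text{ for all }i\},\qquad\Psi_i(u)=\operatorname{sign}(m_i\cdot u)\;m_i\cdot Ju .
$$

For $u\in\Omega$, the sign condition holds and $|m_i\cdot Tu|-|m_i\cdot u|=\delta'\Psi_i(u)$. It therefore suffices to show that $0\in\operatorname{conv}\Psi(\Omega)$. If this fails, separation gives a nonzero $c\in\mathbb R^n$ with $c\cdot\Psi\ge0$ on $\Omega$. Lemma 8 rules this out. □

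We keep this notation in the two lemmas. The first uses the freedom to choose the rotation after seeing the neurons. It finds a point on each hyperplane where the rotation moves tangentially and where all the $m_i$ can be told apart.

**Lemma 7.** *There are $\theta\in(0,\pi/2)$, unit vectors $u_1,\dots,u_n$, and $\kappa\in(0,1]$ with $1/\kappa\lesssim1$, such that for all $i,i',j$,*

$$
m_j\cdot u_j=m_j\cdot J_\theta u_j=0,\qquad|(m_i-m_{i'})\cdot u_j|\ge\kappa\,d_{ii'}.
$$

*Proof.* Given $M$ vectors $(a,b)\in\mathbb R^2$, some $\theta\in(0,\pi/2)$ satisfies $|a\cos\theta+b\sin\theta|\ge\|(a,b)\|/(4M)$ for all of them. Indeed, each vector excludes a set of angles of measure at most $\pi/(4M)$.

Let $\hat m_j=m_j/\|m_j\|$. For angles $\theta,\psi$, put

$$
u_j=\cos\psi\,(\cos\theta\,J_2-\sin\theta\,J_1)\hat m_j+\sin\psi\,J_3\hat m_j .
$$

This unit vector is orthogonal to $m_j$ and $J_\theta m_j$, which gives the two equalities.

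Let $g=m_i-m_{i'}$ have coordinates $g_0,\dots,g_3$ in the orthonormal basis $\hat m_j,J_1\hat m_j,J_2\hat m_j,J_3\hat m_j$. Since $g\cdot\nu=0$ and $\hat m_j\cdot\nu\ge1/(2n)$, we have $|g_0|\le2n\|(g_1,g_2,g_3)\|$. Moreover,

$$
g\cdot u_j=\cos\psi\,(g_2\cos\theta-g_1\sin\theta)+g_3\sin\psi .
$$

Apply the first paragraph to the $n^3$ triples $(i,i',j)$, first to choose $\theta$ and then to choose $\psi$. This gives $\|g\|\lesssim\|(g_1,g_2,g_3)\|\lesssim|g\cdot u_j|$. □

**Lemma 8.** *If $C_0$ is large enough and $F=c\cdot\Psi$ is nonnegative on $\Omega$, then $c=0$.*

*Proof.* Let $H(u)=\sum_ic_i|m_i\cdot u|$ and $B=\max_{\|u\|=1}|H(u)|$. Away from the hyperplanes, $F(u)$ is the derivative of $H$ in the direction $Ju$. Thus $H$ is nondecreasing along the circles generated by $J$, except on short arcs outside $\Omega$. We show that $H$ cannot drop much on these arcs, and deduce that $B=0$.

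For $S\subseteq[n]$, write $c(S)=\sum_{i\in S}c_i$. For a nonempty proper subset $S$, let $\gamma(S)=\min\{d_{ii'}:i\in S,\ i'\notin S\}$.

*Step 1: a first bound on $c(S)$.* Fix $j$ and put $s_i=-m_i\cdot u_j$. By Lemma 7,

$$
m_i\cdot(u_j+s\nu)=s-s_i,\qquad s_j=0,\qquad\kappa d_{ii'}\le|s_i-s_{i'}|\le d_{ii'}.
$$

Let $0<\gamma\le4n$, and suppose that $d_{ii'}\ge\gamma$ whenever $i\in S$ and $i'\notin S$. Order all indices by $s_i$, and split $S$ into maximal runs of consecutive indices. To each run $R$ assign two *probes*,

$$
s_R^-=\min_{i\in R}s_i-\kappa\gamma/2,\qquad s_R^+=\max_{i\in R}s_i+\kappa\gamma/2.
$$

Every probe is at distance at least $\kappa\gamma/2$ from every $s_i$. For any weights $\omega_i$, the function $G(s)=\sum_ic_i\omega_i\operatorname{sign}(s-s_i)$ satisfies

$$
2\sum_{i\in S}c_i\omega_i=\sum_R\big(G(s_R^+)-G(s_R^-)\big). \tag{9}
$$

Take all $\omega_i=1$. Then $G$ is the slope of $s\mapsto H(u_j+s\nu)$. Within distance $\kappa\gamma/2$ of a probe, this function is affine and has absolute value $\lesssim B$. Hence $|G|\lesssim B/\gamma$ at each probe. Using $\gamma=\gamma(S)$ for a proper subset and $\gamma=1$ for $[n]$, we get

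$$
|c(S)|\lesssim B/\gamma(S),\qquad|c([n])|\lesssim B. \tag{10}
$$

*Step 2: summation by parts.* Suppose that, for some $a>0$, every nonempty proper $S$ satisfies $|c(S)|\lesssim B(1+a/\gamma(S))$. We claim that any numbers $\phi_i$ with $|\phi_i-\phi_{i'}|\le\Lambda d_{ii'}$ then satisfy

$$
\Big|\sum_ic_i\phi_i\Big|\lesssim B\Big(\max_i|\phi_i|+a\Lambda\Big). \tag{11}
$$

List the distinct values of $\phi$ as $z_1<z_2<\cdots$, and put $S_h=\{i:\phi_i>z_h\}$. Then

$$
\sum_ic_i\phi_i=z_1\,c([n])+\sum_h(z_{h+1}-z_h)\,c(S_h).
$$

There are fewer than $n$ terms in the last sum, and $z_{h+1}-z_h\le\Lambda\gamma(S_h)$. This proves (11). By (10), it is available with $a=1$.

*Step 3: positivity improves $a$ to $\delta$.* We prove that

$$
|c(S)|\lesssim B\,(1+\delta/\gamma),\qquad\text{where }\gamma=\gamma(S). \tag{12}
$$

Join two indices of $S$ when their distance is less than $\gamma$. Each connected component has diameter at most $n\gamma$ and distance at least $\gamma$ from its complement. It suffices to prove (12), with this $\gamma$, for one component, which we again call $S$.

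Choose $j\in S$, and let $s$ be one of the probes from Step 1. Then $|s|\le(n+1)\gamma$. For every $i$, we have $\kappa\gamma/2\le|s-s_i|$ and $\kappa d_{ij}\le|s_i|\le|s-s_i|+(n+1)\gamma$. Therefore

$$
D_i:=\gamma+d_{ij}\lesssim|s-s_i|. \tag{13}
$$

Let $w=-Jm_j/\|m_j\|^2$, so that $\|w\|\le1$, $m_j\cdot w=0$ and $m_j\cdot Jw=1$. Put $u(t)=u_j+s\nu+tw$. Using $m_j\cdot w=m_j\cdot Ju_j=0$, we obtain

$$
|m_i\cdot u(t)-(s-s_i)|\le|t|\,d_{ij},\qquad|m_i\cdot Ju(t)|\le d_{ij}+2n(|s|+|t|)\lesssim D_i+|t|. \tag{14}
$$

Let $\zeta=(2n)^{-C_1}$ for a large absolute constant $C_1$, and require $C_0\ge C_1$, so that $\delta\le\zeta$. Set $t_0=\zeta\min(1,\gamma/\delta)$. For $|t|\le t_0$, the three quantities

$$
|t|\,d_{ij},\qquad\delta\,|m_i\cdot Ju(t)|,\qquad\zeta\,|m_i\cdot Ju(0)|
$$

are all $\lesssim\zeta D_i$, with constants independent of $C_1$. By (13), we can fix $C_1$ so that each is less than $|s-s_i|/2$. This has two consequences.

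First, $H$ is affine on the segment from $u(0)$ to $u(0)+\zeta Ju(0)$. Since $\|u(0)\|\lesssim1$,

$$
F(u(0))=\frac{H(u(0)+\zeta Ju(0))-H(u(0))}{\zeta}\lesssim B.
$$

Second, for $|t|\le t_0$, the point $u(t)$ lies in $\Omega$ and $m_i\cdot u(t)$ has the sign of $s-s_i$. With the weights $\omega_i=m_i\cdot Jw$, this gives

$$
0\le F(u(t))=F(u(0))+t\,G(s).
$$

Taking $t=\pm t_0$ yields $|G(s)|\lesssim B/t_0\lesssim B(1+\delta/\gamma)$. By (9), the same bound holds for $|\sum_{i\in S}c_i\omega_i|$.

It remains to remove the weights. Put $\phi_i=\omega_i-1=(m_i-m_j)\cdot Jw$ for $i\in S$, and $\phi_i=0$ otherwise. On $S$ we have $|\phi_i|\le d_{ij}\le\min(n\gamma,4n)$. Hence $|\phi_i-\phi_{i'}|\le n\,d_{ii'}$ for all $i,i'$. Now (11) with $a=1$ gives $|\sum_ic_i\phi_i|\lesssim B$, and (12) follows.

*Step 4: going around a circle.* We may now use (11) with $a=\delta$. For unit vectors $u,u'$, take $\phi_i=|m_i\cdot u|-|m_i\cdot u'|$ and $\Lambda=2$. This gives

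$$
|H(u)-H(u')|\lesssim B\,(\|u-u'\|+\delta). \tag{15}
$$

Let $u$ be a unit vector with all $m_i\cdot u\ne0$, and put $h(t)=H(\cos t\,u+\sin t\,Ju)$. Along this circle, the form $m_i$ equals $A_i\cos(t-t_i)$ for some $A_i\ne0$. So the part of the circle outside $\Omega$ is a union of $2n$ arcs, each of length at most $2\delta$.

Off these arcs, $h'=F\ge0$. On each connected component of their union, $h$ varies by $\lesssim\delta B$, by (15). Hence $h$ decreases by $\lesssim\delta B$ along any part of the circle. Since $h$ is periodic,

$$
\max h-\min h\lesssim\delta B.
$$

The forms have at most $2n$ zeros on the circle. So there is an interval $[t_*-\beta,t_*+\beta]$, with $\beta=\pi/(2n)$, on which $h$ is a linear combination of $\cos t$ and $\sin t$. There,

$$
2(1-\cos\beta)\,h(t_*)=2h(t_*)-h(t_*+\beta)-h(t_*-\beta).
$$

It follows that $|h(t_*)|\lesssim\delta B$, and then that $|H(u)|=|h(0)|\lesssim\delta B$. Such vectors $u$ are dense in the sphere, so $B\lesssim\delta B$. For large $C_0$ this forces $B=0$, and (10) gives $c=0$. □

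## 7 Case Study: A Saddle Function

If the dimension may grow with $k$, a simpler function suffices, and each additional neuron in the group increases expressivity. For example, $\mathbb M_3$ already fails on $z+|x_1|+|x_2|+|x_3|-|x_4|$.

**Proposition 9.** *Let $k\ge1$ and $f=z+|x_1|+\dots+|x_k|-|x_{k+1}|$ on $[-1,1]^{k+2}$. Some network for $f$ is bounded exactly by $\mathbb M_{k+1}$ on all polytopes in the cube. No network for $f$ has this property under $\mathbb M_k$.*

*Proof.* Since $|t|=2\rho(t)-t$, one hidden layer with at most $k+1$ unstable neurons computes $f$ on the cube. This proves the first claim.

For the second, fix a network for $f$. Replace each ReLU by multiplication with $0$, $\frac12$ or $1$, in all possible ways. Let $\mathcal A$ be the finite set of linear parts of the resulting pre-activations and outputs. Choose a vector $p$ near the $x_{k+1}$-axis and a $k$-dimensional subspace $V'$ near the span of the first $k$ axes. By density of general position, we can ensure the following:

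- $f\le0$ on $\mathbb Rp$, and $f\ge0$ on $V'$.
- No nonzero form in $\mathcal A$ vanishes at $p$.
- Every independent set of at most $k$ forms in $\mathcal A$ remains independent on $V'$.

Let $X$ and $X'$ be the intersections of the cube with $\mathbb Rp$ and $\tau e_z+V'$, where $0<\tau<1$. We claim that each layer has $b$, $A$ and $r>0$, independent of $\tau$ and of the groups, with the following property. For $\|x\|\le r$, the point $b+Ax$ lies in $P_\ell$ if $x\in X$, and in $P'_\ell$ if $x\in X'$. Moreover, $A$ arises from one of the replacements above.

This is clear for the input layer. In the next layer, write the pre-activations as $\beta_i+a_i\cdot x$, with $a_i\in\mathcal A$. Call a ReLU neuron critical if $\beta_i=0$ and $a_i\ne0$. After shrinking $r$, all other neurons act linearly. For each set $I$ of at most $k$ critical neurons, there is $p_I\in V'$ with $a_i\cdot p_I=a_i\cdot p$ for all $i\in I$.

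Fix a small $s>0$, and then a much smaller new radius. Average over $x\pm sp$ in $X$, and over $x\pm sp_I$ in $X'$. By (8), the values $v_i=\frac12(a_i\cdot x+s|a_i\cdot p|)$ for the critical neurons satisfy (1) and (2) in both cases. Here we take $I$ to be the critical part of the group for (1), and a singleton for (2). This proves the claim.

Let $\beta+a\cdot x$ be the resulting output. If the bounds were exact, it would be at most $0$ on $X$ near the origin, and at least $\tau$ at $\tau e_z$ for all small $\tau$. These two conditions force $\beta=0$. The first then gives $a\cdot p=0$, so $a=0$. This contradicts the second. □

## 8 Discussion

**Consequences for Certifiable Architectures.** Mao et al. (2024) suggest that narrow networks with few unstable neurons could make exact certification cheap without restricting the functions available. On general polytopes, Theorem 1 rules this out for layer-wise relaxations, however the network is trained. It also limits equivalence-preserving transformations. Our functions all have networks of width 15 on the cube. So no transformation can make the optimal layer-wise relaxation exact on all polytopes at once while keeping the width bounded in terms of the dimension and the original width. On the other hand, Proposition 3 shows that narrow networks lose nothing on a compact domain if only one bound matters or a positive tolerance is allowed.

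**Scope of the Lower Bound.** The hard polytopes depend on the network, and they are thin and not axis-parallel. We make no claim for boxes or norm balls. The theorem covers several groups per layer when they contain at most $k$ neurons in total, since their union is at least as precise. It does not cover an unbounded number of groups per layer, or constraints that span several layers. We have not optimized the dimension 13 or the exponent $C$.

## 9 Conclusion

No fixed budget of jointly relaxed neurons per layer preserves the expressivity of ReLU networks when one network must be bounded exactly on all input polytopes. This holds in dimension 13, and already for functions with one hidden layer. For these functions the required budget grows polynomially with the original width, at every depth. Depth can replace width in computing a piecewise linear function, but in general it cannot do so in exact layer-wise certification on polytopes.
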